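# Arbitrary quadratic losses in the partially functional linear model: Minimax risk within a logarithm for known Gaussian designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the partially functional linear model with a slope in the unit ball of a reproducing kernel Hilbert space and an $s$-sparse coefficient vector in $\mathbb R^p$. Minimax rates for this model have been derived one loss at a time. We treat all continuous quadratic losses at once. We assume that the design is Gaussian with known law, that the scalar covariates have smooth projections on the curve and well-conditioned residuals, that the noise variance is unknown in $[1/2,1]$, and that $s\log(ep/s)$ is at most a small multiple of $n$.

For each such design and loss, the minimax risk lies, up to constants, between the largest term and the sum of about $\log_2 n$ squared entropy numbers. These are entropy numbers of explicit convex sets that contain non-sparse vectors. The local entropy of the parameter space itself can understate the risk by a factor $s$. For a loss of rank $d$ our bounds differ by a factor $O(\log 2d)$, so they are sharp for every continuous linear functional.

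As an application, under eigenvalue decay $\ell^{-2r}$ and for $p\ge s^2$, we find the exact order of the worst-case slope risk at each confounding strength $\Lambda\in[1,s^2]$. For bounded $\Lambda$ the slope risk has order $n^{-2r/(2r+1)}$. This disproves the lower bound of order $s\log(p/s)/n$ stated by Lv, He and Wang (2021).

## 1 Introduction

Let $X$ be a square-integrable random curve on an interval $\mathcal T$, and let $\mathbf Z\in\mathbb R^p$. In the partially functional linear model (PFLM), one observes $n$ independent copies of $(X,\mathbf Z,Y)$ with

$$Y=\langle X,f^*\rangle_{\mathcal L_2}+\mathbf Z^T\gamma^*+\varepsilon,\tag{1.1}$$

where $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of the covariates. The slope $f^*$ lies in the unit ball of a reproducing kernel Hilbert space $\mathcal H_K$, and $\gamma^*$ has at most $s$ nonzero entries.

Lv, He and Wang (2021) consider three targets: the regression function, the vector $\gamma^*$, and the functional effect $\langle X,f^*\rangle_{\mathcal L_2}$. They ask how smoothness and sparsity interact in the minimax risk of each. The same question arises for values of the slope, total effects of groups of covariates, and predictions under a shifted covariate law. Each target corresponds to a quadratic loss. We ask what determines the minimax risk for a given design and a given loss.

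The usual answer is the local entropy of the parameter space, and here it fails. Take $\mathbf Z\sim\mathcal N(0,I_p)$ independent of $X$, with target $\sum_j\gamma_j^*$. A Kullback–Leibler ball of radius $k$ confines the target to an interval of length $O(\sqrt{sk/n})$, so local packings give a lower bound of order $s/n$. The true risk has order $s^2\log(1+p/s^2)/n$.

### 1.1 Our Contributions

All results assume a known Gaussian design and Conditions A–C of Section 3.

The first contribution is an explicit family of convex sets $\mathcal D_k$ that replace the local neighbourhoods of the sparse parameter space. If $\omega_k$ is the $k$-th entropy number of $\mathcal D_k$ in the loss, Theorem 1 bounds the minimax risk by a constant times $\sum_{j\le\log_2 n}\omega_{2^j}^2$. The main step shows that the difference of two posterior draws, averaged over an event of probability $e^{-k}$, satisfies a sorted $\ell_1$ constraint with sharp logarithmic weights.

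The second contribution is the converse. Theorem 2 bounds the risk below by a constant times $\max_{k\le n}\omega_k^2$. Points of $\mathcal D_k$ need not be admissible parameters, so we represent each by a mixture of sparse parameters. The two bounds are within a factor $O(\log n)$ for every continuous quadratic loss, and within a constant for losses of bounded rank. Theorem 3 covers all continuous seminorms, with further logarithmic factors.

The third contribution concerns the slope under polynomial eigenvalue decay. Theorem 4 shows that its worst-case risk depends on the strength of the dependence between $\mathbf Z$ and $X$, through a rate with the exponent $1/(2r+2)$. It also shows that the slope lower bound in Theorem 3 of Lv, He and Wang (2021) is false as stated.

### 1.2 Related Work

Prediction rates for kernel-based functional regression are due to Cai and Yuan (2012). High-dimensional scalar covariates were added by Wang et al. (2020) and by Lv, He and Wang (2021), the latter building on Müller and van de Geer (2015). Yu, Levine and Cheng (2019) state a sparse lower bound for a smooth component in partially linear additive models. Gregory, Mammen and Wahl (2021) attain oracle rates for one additive component under further sparsity conditions. That a known design can remove the effect of sparsity on a single coefficient appears in Cai and Guo (2017).

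General descriptions of minimax risk are available in several settings. Local entropy applies when the loss is the statistical distance (Birgé, 1983; Yang and Barron, 1999; Neykov, 2023). The modulus of continuity applies to one linear functional on a convex class (Donoho, 1994). Juditsky and Nemirovski (2018) treat linear images of ellitopes.

Over sparse classes, one linear functional is studied by Cai and Low (2004) and by Collier, Comminges and Tsybakov (2017). The closest result to ours is that of Xie and Huang (2025), who find the sharp rate for one functional with arbitrary loadings in the sequence model. Juditsky and Nemirovski (2026) construct estimates of linear images of sparse signals. We know of no earlier matching bounds for an arbitrary quadratic loss over a sparse class.

Several of our tools have precedents.

- Chaining with information bounds appears in Asadi, Abbe and Verdú (2018), and sorted $\ell_1$ norms in Bellec, Lecué and Tsybakov (2018).
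- Random sparsification is Maurey's device. Polyanskiy and Wu (2019) use priors to make scalar estimation problems convex.
- Sparse priors with unequal inclusion probabilities are used by Chhor, Mukherjee and Sen (2024) and by Xie and Huang (2025).
- Holding the response variance fixed in regression lower bounds is standard; see Verzelen (2012).

### 1.3 Paper organization

Section 2 defines the risk and the sets $\mathcal D_k$. Section 3 states the general bounds, and Section 4 applies them to the slope. Section 5 concludes. The theorems are proved in Appendix A and the supporting lemmas in Appendix B.

## 2 Problem Statement and Proposed Method

### 2.1 Notation

We write $\|g\|$ and $(g,g')$ for the $L_2$ norm and inner product under the design law, and we drop the subscript in $\langle X,f\rangle_{\mathcal L_2}$. For $\gamma\in\mathbb R^p$, the ordered absolute entries are $\gamma_{(1)}\ge\dots\ge\gamma_{(p)}$. Put $\log_+x=\max(\log x,0)$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the number $\kappa$ of Section 3. In Section 4 they may also depend on $r$.

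For $\theta=(f,\gamma)\in\mathcal H_K\times\mathbb R^p$, put $g_\theta=\langle X,f\rangle+\mathbf Z^T\gamma$. For $1\le s\le p$, the parameter space is

$$\Theta=\{\theta:\|f\|_K\le1,\ \|\gamma\|_0\le s\}.$$

Let $N$ be a continuous seminorm on $\mathcal H_K\times\mathbb R^p$. It is *quadratic* if it comes from a positive semidefinite bilinear form, and its *rank* is then the rank of that form. For a fixed design law, the minimax risk is

$$R(N)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ 1/2\le\sigma^2\le1}\mathbb E\,N(\hat\theta-\theta)^2 .$$

The entropy number $e_k(A)$ is the infimum of the radii $\epsilon$ for which $2^{k-1}$ balls of $N$-radius $\epsilon$ cover $A$.

### 2.2 Kernel Decomposition

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the form $f\mapsto\|\langle X,f\rangle\|^2$ on $\mathcal H_K$, with orthonormal eigenvectors $\phi_\ell$. These are the eigenvalues of the composite kernel $K^{1/2}C_XK^{1/2}$, where $C_X$ is the covariance function of $X$.

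As in Lv, He and Wang (2021), we suppose that the scalar covariates have projections on the curve:

$$Z_j=\langle X,h_j\rangle+\tilde Z_j,\qquad h_j\in\mathcal H_K,$$

where $\tilde Z_j$ is uncorrelated with $\langle X,f\rangle$ for all $f\in\mathcal H_K$. Write $H\gamma=\sum_j\gamma_jh_j$ and $\tilde\Sigma=\mathbb E\tilde{\mathbf Z}\tilde{\mathbf Z}^T$. Then

$$\|g_\theta\|^2=\|\langle X,f+H\gamma\rangle\|^2+\gamma^T\tilde\Sigma\gamma.\tag{2.1}$$

Let $\mathbf u_j$ be the parameter with slope $-h_j$ and with the $j$-th unit vector as its scalar part. Thus $g_{\mathbf u_j}=\tilde Z_j$. Put $\nu_j=N(\mathbf u_j)^2$, and label the covariates so that $\nu_1\ge\dots\ge\nu_p$.

### 2.3 Localized Sets and the Estimator

For real $k\ge1$, define the weights

$$\lambda_j^2=1+\log_+\frac js,\qquad w_{jk}^2=1+\frac ks+\log_+\frac{jk}{s^2},$$

and the symmetric convex set

$$\mathcal D_k=\Big\{\theta:\ \|f\|_K\le1,\quad\|g_\theta\|^2\le\frac kn,\quad\sum_{j=1}^p\frac{|\gamma_j|}{\lambda_j}+\sum_{j=1}^p\frac{\gamma_{(j)}}{w_{jk}}\le\frac s{\sqrt n}\Big\}.\tag{2.2}$$

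For integer $k$, put

$$\omega_k=e_k(\mathcal D_k).$$

By symmetry, $\omega_1=\sup_{\mathcal D_1}N$. For $t\ge1$ we have $w_{j,tk}^2\le tw_{jk}^2$, so

$$\mathcal D_k\subset\mathcal D_{tk}\subset\sqrt t\,\mathcal D_k.\tag{2.3}$$

The weights affect only logarithmic factors. Let $\mathcal D_k^\circ$ be the set (2.2) with its last constraint replaced by $\|\gamma\|_1\le s/\sqrt n$. Then

$$\tfrac12\mathcal D_k^\circ\subset\mathcal D_k\subset\sqrt{\log(ep/s)}\,\mathcal D_k^\circ.\tag{2.4}$$

Our estimator has two stages. Sparse least squares on half of the sample reduces the signal to bounded size. A minimax rule for the bounded problem is then applied to the other half. This rule comes from a minimax theorem, and we make no claim about its computational cost.

## 3 Main Results: Minimax Rates

### 3.1 Upper Bounds

Fix $\kappa\ge1$.

**Condition A** (Design). The pair $(X,\mathbf Z)$ is centered and jointly Gaussian, its law is known, and $\mu_1\le\kappa$.

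**Condition B** (Projections). We have $\kappa^{-1}I\preceq\tilde\Sigma\preceq\kappa I$ and $\max_j\|h_j\|_K\le\kappa$.

**Condition C** (Sample size). We have $s\log(ep/s)\le c_0n$, where $c_0=c_0(\kappa)>0$ is sufficiently small.

These conditions impose no decay rate on $\mu_\ell$ and no alignment between the loss and the design. The covariance matrix of the projections $\langle X,h_j\rangle$ may have an eigenvalue of order $p$.

**Theorem 1.** *Under Conditions A–C, every continuous quadratic seminorm $N$ satisfies*

$$R(N)\lesssim\sum_{0\le j\le\log_2n}\omega_{2^j}^2 .$$

The bound applies in particular when $\sigma=1$ is known.

### 3.2 Lower Bounds

**Theorem 2.** *Under Conditions A–C, every continuous quadratic seminorm $N$ satisfies*

$$R(N)\gtrsim\max_{1\le k\le n}\omega_k^2 .$$

The proof uses the freedom to vary $\sigma^2$ in $[1/2,1]$.

**Corollary 1.** *Under Conditions A–C, let $N$ be continuous and quadratic, of rank $d\in[1,\infty]$. Then*

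$$\max_{k\le n}\omega_k^2\ \lesssim\ R(N)\ \lesssim\ \log\big(2\min(d,n)\big)\max_{k\le n}\omega_k^2 .$$

*For every continuous linear functional $L$, we have $R(|L|)\asymp\sup_{\mathcal D_1}L^2$.*

The following examples take $\mathbf Z\sim\mathcal N(0,I_p)$ independent of $X$.

*A linear functional.* Let $N(\theta)=|\sum_j\gamma_j|$. On $\mathcal D_1$ we have $\sqrt n\|\gamma\|_1\le\min(\sqrt p,\,sw_{p1})$, and a constant vector attains this order. Hence $R\asymp s^2\log(1+p/s^2)/n$. This is the regression form of the rate of Collier, Comminges and Tsybakov (2017).

*The whole vector.* Let $N(\theta)=\|\gamma\|_2$. Then $\omega_k^2\le k/n$. For $k\ge s$, (2.4) and the entropy bound for $\ell_1$ balls (Schütt, 1984) give $\omega_k^2\lesssim s^2\log^2(ep/s)/(kn)$. The sum in Theorem 1 is therefore $O(s\log(ep/s)/n)$, which is the classical rate with its exact logarithm.

*The factor $\log n$ in Corollary 1 is needed.* Let $p=s\asymp n$ and $N(\theta)^2=\sum_j\gamma_j^2/j$. Then $\omega_k^2\lesssim1/n$ for all $k$. Since $\gamma$ is unrestricted, least squares is minimax when $f$ is known, so $R\ge n^{-1}\sum_j1/j\asymp(\log n)/n$.

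Losses that are not quadratic, such as $\|\gamma\|_1$ or the supremum norm of $f$, are covered by the simpler sets $\mathcal D_k^\circ$.

**Theorem 3.** *Under Conditions A–C, every continuous seminorm $N$ satisfies*

$$\max_{k\le n}e_k(\mathcal D_k^\circ)\ \lesssim\ \sqrt{R(N)}\ \lesssim\ \sqrt{\log(ep/s)}\sum_{0\le j\le\log_2n}e_{2^j}(\mathcal D^\circ_{2^j}).$$

## 4 Application to the Slope Function

Let $R_f=R(N)$ for $N(\theta)=\|\langle X,f\rangle\|$.

**Condition D** (Eigenvalue decay). For some $r>1/2$ and all $\ell$, we have $\kappa^{-1}\ell^{-2r}\le\mu_\ell\le\kappa\ell^{-2r}$.

We say that a design has *confounding at most $\Lambda$* if $\|\langle X,H\gamma\rangle\|^2\le\Lambda\|\gamma\|_2^2$ for all $\gamma$. The least such $\Lambda$ is the quantity $\Lambda_{\max}^2$ of Lv, He and Wang (2021).

**Theorem 4.** *Assume Conditions A–D, and let $\Lambda\ge1$.*

*(a) Every design with confounding at most $\Lambda$ satisfies*

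$$n^{-\frac{2r}{2r+1}}\lesssim R_f\lesssim(\Lambda/n)^{\frac{2r}{2r+1}}.$$

*(b) If $\Lambda\le s^2\le p$, the supremum of $R_f$ over these designs has order*

$$n^{-\frac{2r}{2r+1}}+\min\Big\{\frac\Lambda n\Big(\frac{s^2}\Lambda\Big)^{\frac1{2r+2}},\ \Big(\frac\Lambda n\Big)^{\frac{2r}{2r+1}},\ 1\Big\}.$$

Theorem 3 in the 2021 arXiv version of Lv, He and Wang asserts $R_f\gtrsim s\log(p/s)/n$, with $\sigma=1$, for a fixed design satisfying Condition D. Part (a) contradicts this whenever $\Lambda$ is bounded and $s\log(p/s)\gg n^{1/(2r+1)}$. One example is a standard Gaussian $\mathbf Z$ independent of $X$, with $s=\lfloor n^{0.9}\rfloor$ and $p=n^2$.

A change of rate does occur, at a different place. In the setting of (b), the worst-case risk is of larger order than $n^{-2r/(2r+1)}$ exactly when

$$\Lambda\to\infty\qquad\text{and}\qquad\Lambda^{2r+1}s^2\gg n^{\frac{2r+2}{2r+1}}.$$

At $\Lambda=s^2$ the second term in (b) equals $\min(s^2/n,1)$. The slope then cannot be estimated consistently in the worst case once $s\ge\sqrt n$.

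## 5 Conclusion

Under Conditions A–C, the sets $\mathcal D_k$ determine the minimax risk of every continuous quadratic loss in the PFLM within a factor $O(\log n)$. The bounds give the exact order for linear functionals and for the worst-case slope problem of Section 4. Unknown or non-Gaussian designs, and efficient computation of the estimators, are not treated here.

## Appendix A. Proofs of the Main Results

### A.1 Proof of Theorem 1

**Step 1: reduction to a bounded signal.** Using the first $\lfloor n/2\rfloor$ observations, let $\hat\gamma_0$ be a least squares fit of $Y$ on $\mathbf Z$ over $s$-sparse vectors. Put $D=\|\mathbf Z^T(\hat\gamma_0-\gamma^*)\|$, computed with $\hat\gamma_0$ held fixed.

**Lemma 1.** *We have $\mathbb ED^4\lesssim1$, and $\mathbb P(D>L_0)\lesssim e^{-cn}$ for a constant $L_0$.*

In the other $m=\lceil n/2\rceil$ observations, replace $Y$ by $Y-\mathbf Z^T\hat\gamma_0$. If $D\le L_0$, the new parameter belongs to

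$$\Theta'=\{\theta:\|f\|_K\le1,\ \|\gamma\|_0\le2s,\ \|g_\theta\|\le L_0+\sqrt\kappa\}.$$

By (2.1), $\|\gamma\|_2\lesssim1$ and $\|\gamma\|_1\lesssim\sqrt s$ on $\Theta'$.

Let $R'$ be the minimax risk over $\Theta'$ with $m$ observations, among estimators valued in the closed convex hull of $\Theta'$. We apply such an estimator and add $(0,\hat\gamma_0)$. Both the hull and the new parameter lie in $C\sqrt n(1+D)\mathcal D_1$. By Lemma 1 and Cauchy–Schwarz, the event $D>L_0$ contributes at most $Cne^{-cn/2}\omega_1^2$ to the risk. Therefore $R\le R'+C\omega_1^2$.

**Step 2: two posterior draws.** Let $P_0$ be the sample law for $\theta=0$ and $\sigma=1$. It dominates the model. The estimators just described form a convex, weakly compact subset of $L_2(P_0;\mathcal H_K\times\mathbb R^p)$. The risk at each parameter is convex and norm continuous on this set, hence weakly lower semicontinuous. By the minimax theorem of Fan (1953), $R'$ is the supremum of the Bayes risks of finitely supported priors on $(\theta,\sigma)$.

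Fix such a prior. Draw $(\theta,\sigma)$, then the data, and then a conditionally independent posterior draw $(\theta',\sigma')$. Both parameters have the same joint law with the data. With $V=\theta-\theta'$, the Bayes risk equals $\frac12\mathbb EN(V)^2$.

Let $\mathcal A_k$ be the set (2.2) with the term $\sum_j|\gamma_j|/\lambda_j$ deleted. These sets also satisfy (2.3). Put $|\theta|_\lambda=s^{-1}\sqrt n\sum_j|\gamma_j|/\lambda_j$.

**Lemma 2.** *The following hold with constants independent of the prior.*

*(i) $V\in C\mathcal A_n$ always.*

*(ii) If $k\ge1$ and $E$ is an event determined by $V$ with $\mathbb P(E)\ge e^{-k}$, then $\mathbb E[V\mid E]\in C\mathcal A_k$.*

*(iii) $\mathbb E|V|_\lambda^2\lesssim1$.*

**Step 3: successive coarsening.** Put $J=\lfloor\log_2n\rfloor$. For $0\le j\le J$, fix $\epsilon_j>\omega_{2^j}$ and a cover of $\mathcal D_{2^j}$ by $2^{2^j-1}$ balls of radius $\epsilon_j$.

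Let $\mathcal F_{J+1}$ be the finite partition generated by $V$. For $j=J,\dots,0$, make the following definitions in turn.

- $V_{j+1}=\mathbb E[V\mid\mathcal F_{j+1}]$.
- $\tau_j$ is the least positive integer with $V_{j+1}\in\tau_j\mathcal D_{2^j}$.
- $\mathcal F_j$ is generated by $\tau_j$ and the index of the first ball containing $V_{j+1}/\tau_j$.

Then $\mathcal F_j\subset\mathcal F_{j+1}$. Since balls are convex,

$$N(V_{j+1}-V_j)\le2\tau_j\epsilon_j\quad(1\le j\le J),\qquad N(V_1)\le\tau_0\omega_1.\tag{A.1}$$

We claim that $\mathbb E\tau_j^2\lesssim1$ uniformly in $j$. For $j=J$, this follows from Lemma 2(i) and (iii).

For $j<J$, let $q$ be the probability of the realized atom of $\mathcal F_{j+1}$. Lemma 2(ii), (2.3) and Jensen's inequality give

$$\tau_j\le C\big(1+2^{-j}\log(1/q)\big)+\mathbb E\big[|V|_\lambda\mid\mathcal F_{j+1}\big].$$

Give each atom with $\tau_{j+1}=t$ the weight $2^{-2^{j+1}}t^{-2}$. The weights sum to less than one. So the atoms whose probability is below $e^{-x}$ times their weight have total probability at most $e^{-x}$. It follows that

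$$\log(1/q)\le2^{j+1}+2\log\tau_{j+1}+W_j,$$

where $W_j\ge0$ and $\mathbb P(W_j>x)\le e^{-x}$. Using $2C\log t\le t/2+C'$ and Lemma 2(iii), we obtain

$$(\mathbb E\tau_j^2)^{1/2}\le C''+\tfrac12(\mathbb E\tau_{j+1}^2)^{1/2}.$$

This proves the claim.

Martingale increments are orthogonal for a quadratic $N$. Hence (A.1) gives

$$\mathbb EN(V)^2=\mathbb EN(V_1)^2+\sum_{j=1}^J\mathbb EN(V_{j+1}-V_j)^2\lesssim\sum_{j=0}^J\epsilon_j^2 .$$

Letting $\epsilon_j\downarrow\omega_{2^j}$ completes the proof. ∎

### A.2 Proof of Theorem 2

When $\|g_\theta\|^2\le1/2$, let $P_\theta$ be the law of the sample with $\sigma^2=1-\|g_\theta\|^2$. Then

$$\int\frac{dP_\theta}{dP_0}\frac{dP_{\theta'}}{dP_0}\,dP_0=\big(1-(g_\theta,g_{\theta'})\big)^{-n}.\tag{A.2}$$

To see this, put $\rho=\|g_\theta\|$. By Mehler's formula, the likelihood ratio of one observation is $\sum_l\rho^l\mathsf H_l(g_\theta/\rho)\mathsf H_l(Y)$, where the $\mathsf H_l$ are the orthonormal Hermite polynomials. The inner product of two such ratios is $\sum_l(g_\theta,g_{\theta'})^l$.

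The next lemma will control the fluctuations caused by sparsification.

**Lemma 3.** *For quadratic $N$ and $1\le t\le p$, we have $R(N)\gtrsim\min(s,t)\lambda_t^2\nu_t/n$.*

Fix $k\le n$ and $0<\epsilon<\omega_k$. There are $M=2^{k-1}+1$ points $\theta^1,\dots,\theta^M\in\mathcal D_k$ at mutual $N$-distance greater than $\epsilon$. We may assume $R\le c\epsilon^2$ for a small constant $c$, since otherwise there is nothing to prove.

**Step 1: a sparse prior for each point.** Fix $i$, and write $\theta^i=(f,v)$ and $x_j=\sqrt n|v_j|$. Let $\rho(j)$ be the rank of $x_j$ in decreasing order, and put $w_j=w_{\rho(j),k}$. By (2.1) and (2.2),

$$\sum_jx_j^2\le\kappa k,\qquad x_j\le sw_j/\rho(j).\tag{A.3}$$

Let $\delta=1/200$, let $\alpha\le1/2$ be a small constant, and put $\beta=2\kappa\alpha^2/\delta^2$. Define

$$\pi_j=1\quad(j\le s/2),\qquad\pi_j=\min\{1,\ \delta x_j(\lambda_j^{-1}+w_j^{-1})\}\quad(j>s/2).$$

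Then $\sum_{j>s/2}\pi_j\le\delta s$. With independent $B_j\sim\mathrm{Bernoulli}(\pi_j)$ and the convention $0/0=0$, set

$$\gamma_j=\alpha v_jB_j/\pi_j,\qquad\theta=\alpha\theta^i+\sum_j(\gamma_j-\alpha v_j)\mathbf u_j.$$

The scalar part of $\theta$ is $\gamma$, and $\mathbb E\theta=\alpha\theta^i$. On the set $I=\{j:\pi_j<1\}$,

$$2\kappa n\gamma_j^2\le\beta\min(\lambda_j^2,w_j^2)B_j,\qquad\pi_j\le x_j.\tag{A.4}$$

By independence, Lemma 3 and Condition C,

$$\mathbb EN(\theta-\alpha\theta^i)^2\le\frac{\beta s}n\max_{j>s/2}\lambda_j^2\nu_j\lesssim\alpha^2R,\qquad\mathbb E\|H(\gamma-\alpha v)\|_K^2\le\kappa^2\beta c_0.\tag{A.5}$$

Markov's inequality shows that, with probability at least $0.97$,

$$\sum_{j>s/2}B_j\le s/2,\qquad\|H(\gamma-\alpha v)\|_K\le1/2,\qquad N(\theta-\alpha\theta^i)\le\alpha\epsilon/4.\tag{A.6}$$

Let $\Pi_i$ be the law of $\theta$ conditioned on (A.6). It is supported on $\Theta$.

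**Step 2: the second moment.** Let $\theta,\theta'$ be independent draws from $\Pi_i$. Since $g_\theta=\alpha\langle X,f+Hv\rangle+\tilde{\mathbf Z}^T\gamma$,

$$(g_\theta,g_{\theta'})=a^2+\gamma^T\tilde\Sigma\gamma',$$

where $a^2\le\alpha^2k/n$ is deterministic. Put $Q=a^2+\kappa\gamma^T\gamma'$. The entries of $\gamma$ and $\gamma'$ follow the signs of $v$, so $Q\ge0$. By (A.3) and (A.4),

$$2nQ\le C\beta k+\beta\sum_{j\in I}\min(\lambda_j^2,w_j^2)B_jB_j'.\tag{A.7}$$

The last sum is at most $s\log(ep/s)$, so $Q\le1/2$ for small $\alpha$. The case $\theta'=\theta$ shows that $P_\theta$ is defined.

For independent and identically distributed bounded vectors $z,z'$,

$$\mathbb E(z^TAz')^l=\langle\mathbb Ez^{\otimes l},A^{\otimes l}\,\mathbb Ez^{\otimes l}\rangle.$$

This increases with the positive semidefinite matrix $A$. We expand (A.2) as a power series and use $\tilde\Sigma\preceq\kappa I$. For $\bar P_i=\int P_\theta\,d\Pi_i$, this gives

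$$\chi_i:=\int\Big(\frac{d\bar P_i}{dP_0}\Big)^2dP_0\le\mathbb E(1-Q)^{-n}\le\mathbb Ee^{2nQ}.$$

Put $j_0=s^2/k$. Let $\ell_j=\log(\rho(j)/j_0)$ if this number exceeds $k/s$, and let $\ell_j=0$ otherwise. Then $w_j^2\le1+2k/s+\ell_j$. By (A.6), the terms $2k/s$ contribute at most $\beta k$ to (A.7).

Now remove the conditioning, and use $e^{\beta y}-1\le2\beta e^{y/2}$, valid for $y\ge0$ and $\beta\le1/2$. We find

$$\chi_i\le0.97^{-2}e^{C\beta k}\prod_{j\in I}\big(1+\pi_j^2(e^{\beta(1+\ell_j)}-1)\big)\le1.07\exp\Big(C\beta k+4\beta\sum_jx_j^2e^{\ell_j/2}\Big).$$

When $\ell_j>0$ we have $w_j^2\le1+2\ell_j$. Thus (A.3) gives

$$\sum_jx_j^2e^{\ell_j/2}\le\kappa k+\sum_{\rho>j_0}\frac{s^2}{\rho^2}\Big(1+2\log\frac\rho{j_0}\Big)\Big(\frac\rho{j_0}\Big)^{1/2}\lesssim k+\frac{s^2}{j_0}=2k .$$

For small $\alpha$ we conclude that $\chi_i\le1.07\cdot2^{k/10}$.

**Step 3: testing.** For any estimator, the events $E_i=\{N(\hat\theta-\alpha\theta^i)\le\alpha\epsilon/2\}$ are disjoint. Since $M\ge2^{(k+1)/2}$, Cauchy–Schwarz gives

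$$\frac1M\sum_i\bar P_i(E_i)\le\frac1M\sum_i\sqrt{\chi_iP_0(E_i)}\le\sqrt{\max_i\chi_i/M}\le0.8 .$$

Under $\Pi_i$ and outside $E_i$, the error is at least $\alpha\epsilon/4$ by (A.6). Therefore $R\ge0.2(\alpha\epsilon/4)^2$. Let $\epsilon\uparrow\omega_k$. ∎

### A.3 Proofs of Corollary 1 and Theorem 3

*Corollary 1.* The factor $\log(2n)$ is immediate. If $d$ is finite, (2.3) and the volume bound give $\omega_k\le4\sqrt k\,2^{-(k-1)/d}\omega_1$. The dyadic terms with $k\ge d^2$ therefore contribute $O(\omega_1^2)$ to Theorem 1. There are $O(\log2d)$ other terms, and none when $d=1$. ∎

*Theorem 3, upper bound.* The proof in A.1 used that $N$ is quadratic in two places. For a general seminorm, the Bayes risk is at most $\mathbb EN(V)^2$ by Jensen's inequality. The triangle inequality in $L_2$ then replaces orthogonality. This gives $\sqrt R\lesssim\sum_j\omega_{2^j}$, and (2.4) finishes the proof.

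*Theorem 3, lower bound.* Let $W=\max_{|S|\le s}\mathbb EN(\sum_{j\in S}\pm\mathbf u_j)$, with independent fair signs. We first show that $R\gtrsim W^2/n$.

For a maximizing $S$, take $\sigma=1$ and $\theta=n^{-1/2}\sum_{j\in S}\eta_j\mathbf u_j$ with $\eta$ standard Gaussian. The posterior of $\eta$ is Gaussian with covariance $(I+n^{-1}\sum_i\tilde{\mathbf Z}_{i,S}\tilde{\mathbf Z}_{i,S}^T)^{-1}$. This is at least $(1+9\kappa)^{-1}I$ with probability at least $0.9$. By Anderson's inequality, every estimator errs by at least $c\,\mathrm{med}\,N(\theta)$ with probability at least $0.45$. Also $\mathbb P(\theta\notin\Theta)\le\kappa^2s/n\le0.1$. The median of a Gaussian seminorm is comparable to its mean, and the mean is at least $cW/\sqrt n$. Hence $R\gtrsim W^2/n$.

Now repeat A.2 for a packing of $\mathcal D_k^\circ$, with $\pi_j=\min(1,\delta x_j)$ for $j>s/2$. Then (A.4) holds with $\lambda_j=w_j=1$, and Step 2 applies with all $\ell_j=0$. Only the first bound in (A.5) needs a replacement. Symmetrize, and split the random support into sets of size at most $s$. This gives

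$$\mathbb EN(\theta-\alpha\theta^i)\le\frac{2\alpha}{\delta\sqrt n}\,\mathbb EN\Big(\sum_{j\in I}\pm B_j\mathbf u_j\Big)\le\frac{2\alpha(1+\delta)}{\delta\sqrt n}W\lesssim\alpha\sqrt R,$$

which suffices for (A.6). ∎

### A.4 Proof of Theorem 4

Use coordinates in the system $(\phi_\ell)$, so that $N(\theta)=\|\Delta f\|_2$ with $\Delta=\mathrm{diag}(\sqrt{\mu_\ell})$. We use three standard facts (Carl and Stephani, 1990; Ledoux and Talagrand, 1991).

- The operator $\mathrm{diag}(\ell^{-a})$ on $\ell_2$ has entropy numbers $O(k^{-a})$.
- Entropy numbers are subadditive and submultiplicative, with their indices adding.
- A symmetric set of Gaussian width $w$ has $e_k\lesssim w/\sqrt k$ (Sudakov's inequality).

**Part (a).** On $\mathcal D_k$, (2.1) gives $\|\Delta(f+H\gamma)\|_2^2\le k/n$ and $\|\Delta H\gamma\|_2^2\le\Lambda\kappa k/n$. Hence $\omega_k^2\lesssim\min(k^{-2r},\Lambda k/n)$. Theorem 1 yields

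$$R_f\lesssim\min\{1,(\Lambda/n)^{2r/(2r+1)}\}.\tag{A.8}$$

Conversely, take $\gamma=0$ and $f\in\mathrm{span}(\phi_1,\dots,\phi_k)$. This shows that $\mathcal D_k$ contains a $k$-dimensional ball of $N$-radius $c\min(k^{-r},\sqrt{k/n})$. By volume, $\omega_k$ is at least half of that radius. Apply Theorem 2 with $k\asymp n^{1/(2r+1)}$.

**Part (b), upper bound.** Put

$$d=(s^2/\Lambda)^{1/(2r+2)}\in[1,s],\qquad j_0=s^2/d=\Lambda d^{2r+1}.$$

The dyadic levels $k\le2d$ contribute $O(\Lambda d/n)$ to Theorem 1. To treat the others, let $\Gamma_k$ be the set of scalar parts of points of $\mathcal D_k$.

For $\gamma\in\Gamma_d$, we have $n\|\gamma\|_2^2\le\kappa d$. For $j>j_0$, we also have $\sqrt n\gamma_{(j)}\le s\sqrt{2+\log(j/j_0)}/j$. Applying Hölder's inequality to the largest $\lfloor j_0\rfloor$ entries and summing the rest gives

$$\sqrt n\|\gamma\|_{8/7}\lesssim sj_0^{-1/8}.\tag{A.9}$$

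Factor $\Delta=\Delta_1\Delta_2$, where $\Delta_2=\mathrm{diag}(\min\{1,(d/\ell)^{r/2}\})$. The entries of $\Delta_1$ are $O(\ell^{-r}+(d\ell)^{-r/2})$. So $e_k(\Delta_1)\lesssim(dk)^{-r/2}$ for $k\ge d$.

Let $P_L$ project on the coordinates $\ell\le L$. Each row of $\Delta H$ has squared norm at most $\Lambda$, and $\|h_j\|_K\le\kappa$. Therefore

$$\sum_j\|P_Lh_j\|_2^8\lesssim\sum_j\|P_Lh_j\|_2^2\le\sum_{\ell\le L}\Lambda/\mu_\ell\lesssim\Lambda L^{2r+1}.$$

We also have $\|\Delta_2h_j\|_2\lesssim\sum_{i\ge0}2^{-ir/2}\|P_{2^id}h_j\|_2$. Minkowski's inequality and $r>1/2$ now give

$$\Big(\sum_j\|\Delta_2h_j\|_2^8\Big)^{1/8}\lesssim j_0^{1/8}\sum_{i\ge0}2^{-ir/2+i(2r+1)/8}\lesssim j_0^{1/8}.$$

By Hölder's inequality and (A.9), the Gaussian width of $\Delta_2H\Gamma_d$ is $O(s/\sqrt n)$. For $k\ge d$, (2.3) gives $\Gamma_{2k}\subset\sqrt{2k/d}\,\Gamma_d$. Sudakov's inequality and submultiplicativity then yield

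$$e_{2k}(\Delta H\Gamma_{2k})^2\lesssim\frac kd\,(dk)^{-r}\,\frac{s^2}{nk}=\frac{\Lambda d}n\Big(\frac dk\Big)^r.$$

On $\mathcal D_{2k}$, the vector $\Delta f$ is within $\sqrt{2k/n}$ of $-\Delta H\gamma$. Hence

$$\omega_{2k}^2\lesssim\min(k^{-2r},k/n)+\frac{\Lambda d}n\Big(\frac dk\Big)^r.$$

Summing over dyadic $k$ gives $R_f\lesssim n^{-2r/(2r+1)}+\Lambda d/n$. Together with (A.8), this is the upper bound.

**Part (b), lower bound.** Set

$$k=\big\lfloor\max\{1,\min(d,(n/\Lambda)^{1/(2r+1)})\}\big\rfloor,\qquad q=\lfloor\Lambda k^{2r}\rfloor.$$

Then $k^2q\le s^2\le p$, so there are disjoint blocks $I_1,\dots,I_k$ of $q$ covariates each. Take $\tilde{\mathbf Z}\sim\mathcal N(0,I_p)$ independent of $X$. Put $h_j=k^{-r}\mu_\ell^{-1/2}\phi_\ell$ for $j\in I_\ell$, and $h_j=0$ outside the blocks. Condition B holds, and the confounding is $qk^{-2r}\in[\Lambda/2,\Lambda]$.

For $z\in\mathbb R^k$, let $\theta=q^{-1/2}\sum_\ell z_\ell\sum_{j\in I_\ell}\mathbf u_j$. Then

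$$\|g_\theta\|=\|z\|_2,\quad\|\gamma\|_1\le\sqrt{qk}\|z\|_2,\quad\|f\|_K\le\sqrt{\kappa q}\|z\|_2,\quad N(\theta)\ge\sqrt{\Lambda/2}\,\|z\|_2 .$$

Thus $\theta\in\mathcal D_k$ whenever $\|z\|_2\le c\min(\sqrt{k/n},q^{-1/2})$. By volume and Theorem 2,

$$R_f\gtrsim\min(\Lambda k/n,k^{-2r})\gtrsim\min\{\Lambda d/n,\ (\Lambda/n)^{2r/(2r+1)},\ 1\}.$$

Part (a) supplies the remaining term. ∎

## Appendix B. Proofs of the Lemmas

### B.1 Proof of Lemma 1

Let $\|\cdot\|_{n'}$ be the empirical norm on the first $n'=\lfloor n/2\rfloor$ observations. Optimality of $\hat\gamma_0$ gives

$$\|\mathbf Z^T(\hat\gamma_0-\gamma^*)\|_{n'}\le2\|Y-\mathbf Z^T\gamma^*\|_{n'}.$$

The variable $Y-\mathbf Z^T\gamma^*$ is centered Gaussian with variance at most $1+\kappa$. Let $\varphi$ be the minimum of $\|\mathbf Z^Tv\|_{n'}/\|\mathbf Z^Tv\|$ over nonzero $2s$-sparse vectors $v$. Then $D\le2\|Y-\mathbf Z^T\gamma^*\|_{n'}/\varphi$.

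For $b\le n'/2$, the least singular value of an $n'\times b$ standard Gaussian matrix is at most $t\sqrt{n'}$ with probability at most $(2et)^{n'-b+1}$ (Chen and Dongarra, 2005). Apply this to the whitened design on each support of size $\min(2s,p)$. A union bound and Condition C give $\mathbb P(\varphi\le t)\le(Ct)^{n'/2}$. Both assertions follow from this bound, chi-square tails and Cauchy–Schwarz. ∎

### B.2 Proof of Lemma 2

We use two elementary facts.

First, suppose $k\ge1$, $\mathbb Ee^{|A|}\le e^{Ck}$ and $\mathbb P(E)\ge e^{-k}$. Then $\mathbb P(|A|>(C+1)k+x\mid E)\le e^{-x}$, so

$$\mathbb E[A^2\mid E]\lesssim k^2.\tag{B.1}$$

For example, let $\bar S$ be an average of $m$ variables that, given the parameter, are independent, centered and of bounded subexponential norm. For $k\le n$, taking $A=c\sqrt{mk}\,\bar S$ gives

$$\mathbb E[\bar S^2\mid E]\lesssim k/n.\tag{B.2}$$

Second, for $w\ge1$ let $\psi_w(x)=\mathrm{sign}(x)(|x|-2w)_+$. For a standard normal $\xi$ and $|t|\le w$,

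$$\mathbb Ee^{t\psi_w(\xi)}\le1+t^2e^{-2w^2},\qquad\mathbb E|\psi_w(\xi)|\le e^{-2w^2},\qquad\mathbb E\psi_w(\xi)^2\le e^{-2w^2}.\tag{B.3}$$

These follow by bounding the normal density at $2w+x$ by $(2\pi)^{-1/2}e^{-2w^2-2wx}$. The first also uses $\int_0^\infty(\cosh tx-1)e^{-2wx}dx=t^2/(2w(4w^2-t^2))$.

**Part (i).** This follows from the bounds on $\Theta'$ and $w_{jn}^2\ge n/s$. By convexity, it also proves (ii) for $k\ge n$.

**Part (ii) for $k\le n$.** Write $\mathbb E[V\mid E]=\bar\theta=(\bar f,\bar\gamma)$. Clearly $\|\bar f\|_K\le2$.

If $g_{\bar\theta}\neq0$, let $g=g_{\bar\theta}/\|g_{\bar\theta}\|$, which is a deterministic function. Put $S=m^{-1}\sum_ig(X_i,\mathbf Z_i)Y_i$. Both $S-(g,g_\theta)$ and $S-(g,g_{\theta'})$ satisfy (B.2). Their difference is $\pm(g,g_V)$. Hence $\|g_{\bar\theta}\|\lesssim\sqrt{k/n}$.

It remains to prove the sorted $\ell_1$ constraint. Let $\mathbf y=(Y_1,\dots,Y_m)$ and $\varsigma^2=\|g_\theta\|^2+\sigma^2\asymp1$. With an independent $\eta\sim\mathcal N(0,2\kappa I-\tilde\Sigma^{-1})$, define

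$$G=\|\mathbf y\|_2^{-1}\sum_iY_i\,\tilde\Sigma^{-1}\tilde{\mathbf Z}_i+\eta .$$

Since $\mathrm{Cov}(\tilde\Sigma^{-1}\tilde{\mathbf Z},Y)=\gamma$, Gaussian conditioning on $(\theta,\sigma,\mathbf y)$ gives

$$G=\frac{\|\mathbf y\|_2}{\varsigma^2}\gamma+\sqrt{2\kappa}\,\xi,\qquad\xi\sim\mathcal N\Big(0,\ I-\frac{\gamma\gamma^T}{2\kappa\varsigma^2}\Big).$$

By (2.1), $\|\gamma\|_2^2\le\kappa\varsigma^2$. So the conditional density of $\xi$ is at most $\sqrt2$ times the standard Gaussian density.

The same $G$ has the same representation in terms of $(\theta',\sigma')$ and a vector $\xi'$. Subtracting the two representations shows that $\xi'-\xi$ has at most $4s$ nonzero entries. It also gives

$$\gamma-\gamma'=(1-\zeta)\gamma-(1-\zeta')\gamma'+\sqrt{2\kappa}\,\frac{\|\mathbf y\|_2}m(\xi'-\xi).\tag{B.4}$$

Here $\zeta=\|\mathbf y\|_2^2/(m\varsigma^2)$ and its analogue $\zeta'$ both have the law of $\chi_m^2/m$.

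Let $\rho(j)$ be the rank of $|\bar\gamma_j|$. Put $w_j=w_{\rho(j),k}$ and $a_j=\mathrm{sign}(\bar\gamma_j)/w_j$. These are deterministic, and $a^T\bar\gamma=\sum_j\bar\gamma_{(j)}/w_{jk}$. We bound the contribution of each term of (B.4) to $a^T\bar\gamma$.

We have $|a^T\gamma|\le\sqrt{s/k}\,\|\gamma\|_1\lesssim s/\sqrt k$, and (B.2) applies to $1-\zeta$. The same holds for the primed quantities. So the first two terms contribute $O(s/\sqrt n)$.

For the last term, let $F(x)=\sum_ja_j\psi_{w_j}(x_j)$. The vectors $\xi$ and $\xi'$ agree outside $4s$ coordinates, and $|x-\psi_w(x)|\le2w$. Therefore

$$|a^T(\xi'-\xi)|\le16s+|F(\xi)|+|F(\xi')|.$$

The weights satisfy $(k/s)|a_j|\le w_j$ and

$$\sum_je^{-2w_j^2}\le\sum_{j\ge1}\min\{1,(s^2/(jk))^2\}\le2s^2/k .$$

By (B.3), $\mathbb Ee^{\pm(k/s)F(\xi)}\le\sqrt2e^{2k}$. Then (B.1) gives $\mathbb E[F(\xi)^2\mid E]\lesssim s^2$, and likewise for $\xi'$. Also $\mathbb E[\|\mathbf y\|_2^2\mid E]\lesssim m$ by (B.2). By Cauchy–Schwarz, the last term of (B.4) contributes $O(s/\sqrt n)$. This proves (ii).

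**Part (iii).** The same thresholding argument gives

$$\sum_j\frac{|\xi_j'-\xi_j|}{\lambda_j}\le16s+\sum_j|\psi_{\lambda_j}(\xi_j)|+\sum_j|\psi_{\lambda_j}(\xi'_j)|.$$

We have $\sum_je^{-2\lambda_j^2}\le2s$. By (B.3) and the density bound, the right side has second moment $O(s^2)$ conditionally on $\mathbf y$. Insert this in (B.4), and use $\mathbb E\|\mathbf y\|_2^2\lesssim m$, $\mathbb E(1-\zeta)^2=2/m$ and $\|\gamma\|_1\lesssim\sqrt s$. The result is $\mathbb E|V|_\lambda^2\lesssim1$. ∎

### B.3 Proof of Lemma 3

Assume $\nu_t>0$. Put $s'=\min(s,t)$ and $b^2=\lambda_t^2/(128n)$. Then $\lambda_t^2=\log(et/s')$ and $s'b^2\le c_0$. Let $\eta$ be uniform on the vectors in $\{0,\pm1\}^t$ with $s'$ nonzero entries.

**An isotropic experiment.** Suppose that we observe $n$ copies of $(G,Y)$, where

$$G\sim\mathcal N(0,I_t),\qquad Y\mid G\sim\mathcal N(bG^T\eta,\ 1-s'b^2).$$

Let $\eta'$ be an independent copy of $\eta$. Hoeffding's inequality for the signs and a union bound for the overlap give

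$$\mathbb P(\eta^T\eta'\ge s'/2)\le\min\{e^{-s'/8},\ 2^{s'}(s'/t)^{s'/2}\}\le e^{-s'\lambda_t^2/32}.$$

If $\eta$ and $\eta'$ are both within $\sqrt{s'}/2$ of one point, then $\eta^T\eta'\ge s'/2$. So for any estimator, Cauchy–Schwarz and (A.2) give

$$\mathbb P\big(\|\hat\eta-\eta\|_2^2\le s'/4\big)^2\le\mathbb E\big[\mathbf 1\{\eta^T\eta'\ge s'/2\}(1-b^2\eta^T\eta')^{-n}\big]\le e^{2ns'b^2-s'\lambda_t^2/32}\le e^{-1/64}.$$

The expected posterior covariance of $\eta$ therefore has trace at least $c_1s'$, for an absolute constant $c_1>0$. It is invariant under signed permutations. Hence it is a multiple of $I_t$, and it is at least $c_1(s'/t)I_t$.

**Transfer to the PFLM.** Set

$$\theta=b\sum_{j\le t}\eta_j\sqrt{\nu_t/(\kappa\nu_j)}\;\mathbf u_j,\qquad\mathcal V=\mathbb EN(\theta)^2=s'b^2\nu_t/\kappa.$$

Then $g_\theta=b\,\eta^TG_0$, where $G_0$ is a linear function of $\tilde{\mathbf Z}$ with $\mathrm{Cov}(G_0)\preceq I_t$. Add independent Gaussian noise to $G_0$ to obtain a standard Gaussian $G$, and generate $Y$ as above. The resulting sample of $(X,\mathbf Z,Y)$ has law $P_\theta$. Given $(G,Y)$, it carries no further information about $\eta$. Since $N$ is quadratic, every estimator has Bayes risk at least $c_1\mathcal V$.

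This prior may charge slopes outside the unit ball, so we truncate. Averaging over the signs gives $\mathbb EN(\theta)^4\le3\mathcal V^2$ and $\mathbb P(\theta\notin\Theta)\le\mathbb E\|f\|_K^2\le\kappa c_0$. Take any estimator with maximal risk $\bar R$ on $\Theta$, and project it onto the $N$-ball of radius $A\sqrt{\mathcal V}$ about zero. The projection does not increase the loss when $\theta$ lies in that ball. Therefore

$$c_1\mathcal V\le\bar R+12\mathcal V/A^2+4A^2\kappa c_0\mathcal V .$$

Choose $A$ large and then $c_0$ small. This gives $\bar R\ge c_1\mathcal V/2$, as required. ∎
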